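# Curvature and Step Size in Potential-Reduction Methods with Asymmetric Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Nesterov's homogeneous potential-reduction method for conic problems with non-conjugate primal and dual barriers. With exact line search, it was observed to be very fast on linear programs and slow on nonlinear cones. We prove a corresponding dichotomy for products of rays and three-dimensional Lorentz, power and exponential cones. The problem is assumed to be regular: strictly feasible, with a unique, strictly complementary and nondegenerate solution whose blocks are interior points, zeros, or points on the smooth curved part of the boundary. If no block is of the last type, the asymptotic number of iterations per digit is bounded by an absolute constant for every starting point. If at least one is, and the barrier parameter $\nu$ exceeds an absolute constant, this number is of order $\nu$ for an open set of starting points. Thus, the order of the worst-case bound is attained on every such instance. We also show that an explicit damped step along the same direction gives an absolute asymptotic bound in both cases, from every starting point, and preserves the global bound $O(\nu\ln\frac1\epsilon)$.

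**Keywords:** conic optimization, self-concordant barriers, potential-reduction methods, exact line search, rate of convergence, infeasible start.

## 1 Introduction

**Motivation.** Primal-dual interior-point methods are usually built on a barrier and its Fenchel conjugate. Nesterov [10] showed how to work with two unrelated barriers, as is natural for the power and exponential cones. One of his infeasible-start schemes, method (4.14) of [10], descends from Karmarkar's algorithm [5, 11]. It decreases a single homogeneous potential, uses no neighborhood of the central path, and reaches accuracy $\epsilon$ in $O(\nu\ln\frac1\epsilon)$ iterations.

The experiments in [10] left a puzzle. With exact line search, this method solved random linear programs of dimensions 30 to 960 in 10 to 18 iterations. On nonlinear cones, the decrease of the potential eventually dropped to about the guaranteed constant. No explanation was found. In particular, it was unclear whether the fault lies with the barriers, the search direction, or the step size.

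We answer this question, in the asymptotic regime, for the cones used in those experiments. We call them *basic*. Their barriers are

$$
\begin{array}{ll}
\text{ray:} & -\ln x,\\
\text{Lorentz cone:} & -\ln(x_1x_2-x_3^2),\\
\text{power cone, } 0<p<1: & -\ln(x_1^{2p}x_2^{2-2p}-x_3^2)-\ln x_1-\ln x_2,\\
\text{exponential cone:} & -\ln\left(x_3+x_2\ln\frac{x_1}{x_2}\right)-\ln x_1-\ln x_2,
\end{array}\tag{1.1}
$$

with parameters $1,2,4,3$. Each basic cone is linearly isomorphic to its dual. As in [10], the dual barrier is obtained from (1.1) by this change of variables.

Let us call the *cost* of a run the asymptotic number of iterations needed to divide the residual by $e$. For regular problems (Definition 2) over products of basic cones, we prove three statements.

1. If no block of the solution lies on a curved boundary, exact line search has cost at most $96$ from every starting point. For linear programs the bound is $12$.
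2. If at least one block does, and $\nu$ exceeds an absolute constant, exact line search has cost at least $\nu/5$ on an open set of starting points. There, every iteration decreases the potential by approximately $2$.
3. An explicit step rule along the same direction has cost bounded by an absolute constant in both cases, from every starting point.

The second statement applies to Lorentz cones, whose barriers are conjugate. Hence this slowdown is not caused by asymmetry. It comes from the interaction of curvature with the line search, and the third statement removes it.

The closest earlier negative results concern specially constructed instances. Anstreicher [2] showed that Karmarkar's method with exact line search can converge only linearly. Powell [14] constructed linear programs on which it needs a number of iterations proportional to the number of constraints. Muramatsu [7] and Muramatsu and Vanderbei [8] found semidefinite programs on which affine-scaling methods converge to non-optimal boundary points. In contrast, statement 2 applies to every regular instance of the indicated type, and at all high accuracies.

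Statement 1 is close to the asymptotic analysis of projective and affine-scaling methods for linear programming [3, 16]. Other methods that avoid the conjugate barrier [13, 17] follow the central path. Path-following methods can be superlinear under suitable assumptions [12], and we do not claim to outperform them.

**Contents.** Section 2 describes the method. In Section 3 we define regular problems and derive their local model. Sections 4 and 5 treat exact line search for flat and curved solutions. Section 6 analyzes the new step rule. These sections allow more general blocks than (1.1). In Section 7 we return to the basic cones and discuss the limits of the results.

**Notation.** Fixed Euclidean norms are denoted by $|\cdot|$. A *normal barrier* $F$ for a closed pointed convex cone $C$ with nonempty interior is a logarithmically homogeneous self-concordant barrier. Its local norms are $\|h\|_x=\langle\nabla^2F(x)h,h\rangle^{1/2}$ and $\|\cdot\|_x^*$. We use the following standard facts [9, 11], where $\nu$ is the parameter of $F$.

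The function $e^{-F/\nu}$ is concave. We have $\nu\ge1$, and $\nu\geq2$ if $\dim C\geq2$. Moreover, $\nabla^2F(x)x=-\nabla F(x)$ and $\|x\|_x^2=\nu$. The ellipsoid $\{x+h:\|h\|_x\le1\}$ lies in $C$. For $h\in C$ and $g\in C^*$,

$$
\|h\|_x\le\langle-\nabla F(x),h\rangle,\qquad \|g\|_x^*\le\langle g,x\rangle\le\sqrt\nu\,\|g\|_x^*.\tag{1.2}
$$

If $\|h\|_x<1$, then

$$
\nabla^2F(x+h)\preceq\frac{\nabla^2F(x)}{(1-\|h\|_x)^2},\qquad
\|\nabla F(x+h)-\nabla F(x)-\nabla^2F(x)h\|_x^*\le\frac{\|h\|_x^2}{1-\|h\|_x}.\tag{1.3}
$$

## 2 Homogeneous potential-reduction scheme

Consider the primal-dual pair

$$
\min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad \max\{\langle b,y\rangle: s+A^*y=c,\ s\in K^*\},\tag{2.1}
$$

where $K=K_1\times\dots\times K_L\subset E$. Throughout the paper, $A$ is surjective and both problems are strictly feasible. Every $K_i$ and every $K_i^*$ has its own normal barrier.

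Let $w=(x,s,\tau)$ and $\mathcal C=K\times K^*\times R_+$. This cone is a product of $2L+1$ *blocks* $C_j$, with barriers $F_j$ and parameters $\nu_j$. The last barrier is $-\ln\tau$. Put

$$
F(w)=\sum_jF_j(w_j),\qquad \nu=\sum_j\nu_j,\qquad \theta=\max_j\nu_j,\qquad \|h\|_\infty=\max_j\|h_j\|_{w_j}.
$$

Fix arbitrary Euclidean norms for the constraints, and choose a surjective linear operator $M$ such that

$$
|Mw|^2=\min_y\left\{|Ax-\tau b|^2+|s+A^*y-\tau c|^2+(\langle c,x\rangle-\langle b,y\rangle)^2\right\}.\tag{2.2}
$$

If $Ax=\tau b$ and $s+A^*y=\tau c$, then for every feasible pair $(\bar x,\bar s)$,

$$
\langle\bar s,x\rangle+\langle s,\bar x\rangle=\langle c,x\rangle-\langle b,y\rangle+\tau\langle\bar s,\bar x\rangle.\tag{2.3}
$$

Taking a strictly feasible pair, we see that every nonzero point of $\mathcal C\cap\ker M$ has $\tau>0$. Thus it is a multiple of an optimal point $w^*=(x^*,s^*,1)$, and it lies on the boundary of $\mathcal C$. The residual and the potential are

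$$
\epsilon(w)=|Mw|/\tau,\qquad \phi(w)=\nu\ln|Mw|+F(w).
$$

Both are homogeneous of degree zero. The potential is quasi-convex, since $e^{-F/\nu}$ is concave.

Let $H=\nabla^2F(w)$ and $\sigma=\nu/|Mw|^2$. Method (4.14) of [10] moves along

$$
\Delta=-(H+\sigma M^*M)^{-1}\nabla\phi(w).
$$

In [10], $y$ is kept as a variable. If it is initially optimal in (2.2), it remains so, and we obtain this direction. The vector $v=w-\Delta$ satisfies

$$
Hv=M^*\lambda,\qquad \lambda=\sigma M(2w-v).\tag{2.4}
$$

The point $w+t\Delta$ is proportional to $w-\frac t{1+t}v$. Therefore we write the method as

$$
w_{k+1}=w_k-\alpha_kv(w_k),\qquad \alpha_k\in[0,1],\quad w_0\in\operatorname{int}\mathcal C.\tag{2.5}
$$

When discussing one iteration, we mark the new quantities by $+$.

**Lemma 1** *We have $\|v\|_w^2\le\nu$, $|M\Delta|\le|Mw|$, $|\lambda|\le2\nu/|Mw|$, and*

$$
\langle Hw,v\rangle\ge0,\qquad \langle Mw,Mv\rangle\ge|Mw|^2.\tag{2.6}
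$$

*For all $\alpha\in[0,1]$,*

$$
|M(w-\alpha v)|\le e^{-\alpha(1-\alpha)}|Mw|.\tag{2.7}
$$

**Proof:**
Multiplying (2.4) by $v$, we get $\|v\|_w^2=\nu-\sigma|M\Delta|^2$. This gives the first three bounds, as well as $|Mv|\le2|Mw|$ and $|Mv|^2\le2\langle Mw,Mv\rangle$. Multiplying by $w$, we get

$$
\langle Hw,v\rangle=2\nu-\sigma\langle Mw,Mv\rangle.
$$

The right-hand side is nonnegative, and the left-hand side is at most $\nu$. This proves (2.6). Hence $|M(w-\alpha v)|^2\le(1-2\alpha(1-\alpha))|Mw|^2$. □

By *exact line search* we mean that $\alpha_k$ minimizes $\phi(w_k-\alpha v(w_k))$ over the feasible $\alpha\in[0,1]$. Note that $\langle Hv,w^*\rangle=0<\langle Hw,w^*\rangle$, so $v$ is not parallel to $w$. The minimum exists unless the segment ends at an exact solution, where $\phi\to-\infty$. We ignore such finite runs.

Put $\epsilon_k=\epsilon(w_k)$. The lower and upper *costs* of a run are

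$$
N^-=\liminf_{k\to\infty}\frac k{\ln(1/\epsilon_k)},\qquad N^+=\limsup_{k\to\infty}\frac k{\ln(1/\epsilon_k)}.
$$

By inequality (4.8) and the proof of Theorem 3 in [10], a damped step decreases $\phi$ by at least $1-\ln2$, and $\phi(w)\ge C_1-\nu\ln(C_2+1/\epsilon(w))$ with constants depending on the problem. Consequently, exact line search gives $\epsilon_k\to0$ and

$$
N^+\le\frac{\nu}{1-\ln2}.\tag{2.8}
$$

**Lemma 2** *For exact line search,*

$$
\alpha\ge\frac1{2+\sqrt\theta+\|v\|_\infty},\qquad |Mw^+|^2\le(1-\alpha)|Mw|^2.\tag{2.9}
$$

**Proof:**
Let $f(t)=\phi(w+t\Delta)$ and $D=\sqrt\theta+\|v\|_\infty\ge\max\{1,\|\Delta\|_\infty\}$. Then $-f'(0)=\sigma|M\Delta|^2+\|\Delta\|_w^2>0$. Using $|M(w+t\Delta)|\ge(1-t)|Mw|$ and (1.3) in each block, we obtain

$$
f''(t)\le\frac{-f'(0)}{(1-tD)^2}.
$$

Hence $f'(t)<0$ for $t<\frac1{1+D}$, which proves the first inequality.

By (2.6) and convexity, $F(w-\alpha v)$ is nondecreasing in $\alpha$. At the chosen step, the derivative of $\phi(w-\alpha v)$ is nonpositive. So is the derivative of $|M(w-\alpha v)|^2$, that is, $\alpha|Mv|^2\le\langle Mw,Mv\rangle$. Together with (2.6), this proves the second inequality. □

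## 3 Regular problems and their local model

**Definition 1** A nonzero boundary point $w_j^*$ of a block $C_j$ of dimension at least three is *curved* if $e^{-F_j}$ has a $C^2$-extension $f_j$ near $w_j^*$ with the following properties:

- Locally, $C_j=\{f_j\ge0\}$, and $\nabla f_j(w_j^*)\neq0$.
- On the tangent hyperplane, the form $-\nabla^2f_j(w_j^*)$ is nonnegative and vanishes exactly on the line through $w_j^*$.

All nonzero boundary points of a Lorentz cone of dimension at least three are curved. So are the boundary points of the power and exponential cones with $x_1,x_2>0$.

We call a block of $w^*$ *interior*, *zero*, or *curved*, according to the position of $w_j^*$. Its tangent space is, respectively, the whole space, $\{0\}$, or the tangent hyperplane. Let $T_P$ and $T_D$ be the products of the primal and of the dual tangent spaces.

**Definition 2** Problem (2.1) is *regular* if its solution $(x^*,s^*)$ is unique and satisfies two conditions:

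1. In each pair $(x_i^*,s_i^*)$, either one member is interior and the other is zero, or both members are curved.
2. $T_P+\ker A=E$ and $T_D+\operatorname{im}A^*=E^*$.

For linear and second-order cone programs, these are the usual conditions of strict complementarity and nondegeneracy [1].

Let the problem be regular. Since $\mathcal C\cap\ker M=R_+w^*$, the condition $\epsilon(w)\to0$ implies $w/\tau\to w^*$. By (2.3), the functional $(s^*,x^*,0)$ vanishes on $\ker M$. Denote by $g$ its positive multiple of the form

$$
g=M^*\lambda^*,\qquad |\lambda^*|=1.
$$

For interior blocks, $g_j=0$. For zero blocks, $g_j\in\operatorname{int}C_j^*$. For curved blocks, we multiply $f_j$ by a positive constant so that $\nabla f_j(w_j^*)=g_j$, and put

$$
q_j(h)=-\tfrac12\langle\nabla^2f_j(w_j^*)h_j,h_j\rangle.
$$

Finally, let $T=T_P\times T_D\times\{0\}$ and $B=T\cap\ker M$.

**Lemma 3** *We have $MT=(\lambda^*)^\perp$. The space $B$ is nonzero if and only if there are curved blocks. The form $\sum_jq_j$ is positive definite on $B$.*

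**Proof:**
Let $U=\ker A\times\operatorname{im}A^*\times\{0\}$. By (2.3),

$$
\ker M\cap\{\tau=0\}=U\cap g^\perp.
$$

Since $g$ vanishes on $T$, we have $MT\subset(\lambda^*)^\perp$ and $B=T\cap U$. Suppose that $M^*\lambda$ vanishes on $T$. On $U$ it coincides with a multiple $\gamma g$. Then $M^*\lambda-\gamma g$ vanishes on $T+U=\{\tau=0\}$ and on $w^*$. Hence $\lambda=\gamma\lambda^*$, which proves the first claim.

By nondegeneracy, $\dim B=\dim T_P+\dim T_D-\dim E$. This is the sum of $\dim K_i-2$ over the curved pairs.

Finally, let $h=(h_x,h_s,0)\in B$ and $\sum_jq_j(h)=0$. Then $h_j$ is parallel to $w_j^*$ in every curved block. Therefore $h_x\in T_D^\perp\cap\ker A=\{0\}$. Similarly, $h_s=0$. □

We equip $B$ with the norm $|\beta|^2=\sum_jq_j(\beta)$. By Lemma 3, the following are linear coordinates $(\tau,Y,\beta,r)$ of $w$:

- $Y_j=w_j$ for zero blocks, and $Y_j=\langle g_j,w_j\rangle$ for curved blocks.
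- $\beta$ is the image of $w$ under a fixed projection onto $B$ that annihilates $w^*$.
- $r$ is the component of $Mw$ orthogonal to $\lambda^*$.

Put $\hat g_j=g_j$ for zero blocks and $\hat g_j=1$ for curved ones. Then

$$
Mw=Z\lambda^*+r,\qquad Z=\langle g,w\rangle=\langle\hat g,Y\rangle.
$$

Let $C_0$ be the product of the zero blocks and of one ray for each curved block. Its barrier $F_0$ consists of the barriers $F_j$ of the zero blocks and of $-\ln$ on these rays. Denote its parameter by $\nu_0$, and put $\bar\nu=\nu-\nu_0$. Comparing the contributions of each pair, we get

$$
\nu_0\le\theta\bar\nu.\tag{3.1}
$$

If the two barriers in each pair have equal parameters, then $\bar\nu>\nu/2$.

Let $q=(q_j)$, with $q_j=0$ for zero blocks. The *local model* has the same operator $M$ and the barrier

$$
\hat F(w)=F_0(z)-\bar\nu\ln\tau,\qquad z=Y-q(\beta)/\tau,
$$

on the domain $\mathcal D=\{\tau>0,\ z\in\operatorname{int}C_0\}$. Define the dilation

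$$
D_\delta(\tau,Y,\beta,r)=(\tau,\delta^2Y,\delta\beta,\delta^2r).
$$

**Lemma 4** *As $\delta\to0$, the potential $\phi(D_\delta w)$, up to an additive constant, the direction $D_\delta^{-1}v(D_\delta w)$, and the block norms of $v(D_\delta w)$ converge to those of the model. The convergence is uniform on compact subsets of $\mathcal D$.*

**Proof:**
For $\tau=1$, we have $D_\delta w=w^*+\delta\beta+\delta^2h$, where $h$ is linear in $(Y,r)$. In a curved block, Taylor's formula gives

$$
\delta^{-2}f_j((D_\delta w)_j)\to Y_j-q_j(\beta)
$$

together with two derivatives. We extend this to $\tau>0$ by homogeneity. Up to additive constants, the barriers of interior, zero and curved blocks therefore converge in $C^2$ to

$$
-\nu_j\ln\tau,\qquad F_j(z_j),\qquad -\ln z_j-(\nu_j-1)\ln\tau.\tag{3.2}
$$

These functions define the block norms of the model, and their sum is $\hat F$. Also, $MD_\delta=\delta^2M$. The direction is invariant under linear changes of variables and under scaling of $M$. Finally, $\nabla^2\hat F+\sigma M^*M$ is positive definite by formula (3.3) below, which involves all variables except $r$. □

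Let us compute the direction in the model. Put $\xi=\beta/\tau$, and define an operator $\mathcal A$ on $B$ by $\langle\mathcal Ah,h\rangle=\sum_jq_j(h)/z_j$, where the sum is over the curved blocks. In terms of the differentials of $(z,\xi,\tau)$, the Hessian of $\hat F$ is the form

$$
\|dz\|_z^2+2\tau\langle\mathcal A\,d\xi,d\xi\rangle+\bar\nu\,(d\tau/\tau)^2.\tag{3.3}
$$

Since $Z=\langle\hat g,z\rangle+\tau|\xi|^2$, the squared dual norm of $Z$ is

$$
J=(\|\hat g\|_z^*)^2+2\tau\langle\mathcal A^{-1}\xi,\xi\rangle+\tau^2|\xi|^4/\bar\nu.\tag{3.4}
$$

As $\hat F$ does not depend on $r$, equation (2.4) gives $\lambda=\gamma\lambda^*$. The components of $v$ are

$$
v_z=\gamma[\nabla^2F_0(z)]^{-1}\hat g,\quad v_\xi=\gamma\mathcal A^{-1}\xi,\quad v_\tau=\frac{\gamma\tau^2|\xi|^2}{\bar\nu},\quad v_r=2r,\qquad \gamma=\frac{2\sigma Z}{1+\sigma J}.\tag{3.5}
$$

## 4 Exact line search: flat solutions

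Without curved blocks, the line search contracts either the residual or the largest block of the duality gap.

**Theorem 1** *Let problem (2.1) be regular and have no curved blocks. Then exact line search satisfies $N^+\le12\,\theta^{3/2}$ for every starting point.*

**Proof:**
In this proof, the constants in $O(\cdot)$ may depend on the problem. Consider a late iteration and scale it so that $\tau=1$. Then $\epsilon=|Mw|$ is small and $w$ is close to $w^*$.

For zero blocks, put $Z_j=\langle g_j,w_j\rangle\le\epsilon$ and $\bar Z=\max_jZ_j$. The unit ball of $\|\cdot\|_{w_j}$ has Euclidean radius $O(Z_j)$, because $g_j\in\operatorname{int}C_j^*$.

The space $T$ is supported on interior blocks, where $H$ is bounded. Thus, for $h\in T$,

$$
|\langle\lambda,Mh\rangle|=|\langle Hv,h\rangle|=O(|h|).
$$

By Lemma 3, $\lambda=\gamma\lambda^*+O(1)$, where $\gamma=\langle\lambda,\lambda^*\rangle$. Hence, in zero blocks,

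$$
\|v_j\|_{w_j}\le|\gamma|Z_j+O(\epsilon),\qquad \langle g_j,v_j\rangle=\gamma(\|g_j\|_{w_j}^*)^2+O(\epsilon Z_j).
$$

Substituting the last relation into $\gamma=\sigma(2Z-\langle g,v\rangle)$, we see that $\gamma>0$ for small $\epsilon$. By (1.2),

$$
Z_j^+\le Z_j\left(1-\alpha\gamma Z_j/\theta+O(\epsilon)\right).\tag{4.1}
$$

Next, $B=\{0\}$, and the coordinates $Y$ and $r$ of $v$ are $O(\epsilon)$. So $v=v_\tau w^*+O(\epsilon)$. Since $w^*$ is supported on interior blocks, the equality $\langle Hv,w^*\rangle=0$ gives $v_\tau=O(\epsilon)$. Thus $\tau^+=1+O(\epsilon)$ and $\|v\|_\infty\le\gamma\bar Z+O(\epsilon)$.

Put $\chi=\frac14\theta^{-3/2}$. There are two cases.

- If $\gamma\bar Z\le1$, then (2.9) gives $|Mw^+|^2\le(1-\chi+o(1))|Mw|^2$, and (4.1) gives $\bar Z^+\le(1+o(1))\bar Z$.
- If $\gamma\bar Z>1$, then (2.9) gives $\alpha\gamma\bar Z/\theta\ge\chi-o(1)$. The function $t(1-\chi t)$ increases on $[0,1]$, so (4.1) yields $\bar Z^+\le(1-\chi+o(1))\bar Z$. In this case, $\bar Z>|Mw|/(2\nu)$ by Lemma 1.

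In both cases $|Mw|$ does not increase. Therefore the homogeneous quantity

$$
V=\max\left\{\bar Z,\frac{|Mw|}{4\nu}\right\}\frac{|Mw|^2}{\tau^3}
$$

satisfies $V^+\le(1-\chi+o(1))V$. Since $\epsilon^3\le4\nu V$, we get $N^+\le3/\chi$. □

Even a degenerate linear program cannot have cost of order $\nu$.

**Theorem 2** *For every strictly feasible primal-dual pair of linear programs with the standard logarithmic barriers, exact line search satisfies $N^+\le6+2\sqrt\nu$ for every starting point.*

**Proof:**
By (2.4), $v=H^{-1}M^*(MH^{-1}M^*)^{-1}Mv$. For a fixed surjective $M$, the operators $H^{-1}M^*(MH^{-1}M^*)^{-1}$ are uniformly bounded over all positive diagonal $H$ (see [15]). Hence $|v|=O(|Mw|)$ and $\tau^+/\tau=1+O(\epsilon)$. It remains to use (2.9) with $\alpha\ge1/(3+\sqrt\nu)$. □

## 5 Exact line search: curved solutions

In this section the barriers are five times continuously differentiable and satisfy, for some constant $\Theta$,

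$$
0\le D^4F_j(x)[h]^4\le\Theta\|h\|_x^4,\qquad |D^5F_j(x)[h]^5|\le\Theta\|h\|_x^5.\tag{5.1}
$$

Condition (5.1) is preserved by sums and affine substitutions.

**Lemma 5** *The basic barriers satisfy (5.1) with an absolute constant $\Theta$. So does $-\ln\varphi$ for every concave quadratic function $\varphi$, on the set $\{\varphi>0\}$.*

**Proof:**
Suppose that $\varphi$ is affine, concave quadratic, or the Lorentz form. Then $\varphi(x+th)/\varphi(x)$ is a product of real factors $1+\varrho t$, and the claim for $-\ln\varphi$ is immediate.

The remaining terms in (1.1) are $-\ln\varphi$ with $\varphi=x_1^px_2^{1-p}\pm x_3$ or $\varphi=x_3+x_2\ln(x_1/x_2)$. We use the classical formulas

$$
x_1^px_2^{1-p}=\frac{\sin\pi p}\pi\int_0^\infty\left(x_2-\frac{\zeta x_2^2}{x_1+\zeta x_2}\right)\zeta^{p-1}d\zeta,\qquad
x_2\ln\frac{x_1}{x_2}=\int_0^\infty\left(\frac{x_2}{1+\zeta}-\frac{x_2^2}{x_1+\zeta x_2}\right)d\zeta.
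$$

They show that

$$
\frac{\varphi(x+th)}{\varphi(x)}=1+\varphi_1t-\int\frac{t^2}{1+\varrho t}\,dm(\varrho),
$$

where $m$ is a nonnegative measure of total mass $m_0$, supported between $h_1/x_1$ and $h_2/x_2$. The coefficient of $t^4$ in $-\ln\varphi(x+th)$ is

$$
\int(\varrho^2+\varphi_1\varrho+\varphi_1^2)\,dm(\varrho)+\tfrac12m_0^2+\tfrac14\varphi_1^4\ \ge\ 0.
$$

All terms of the barrier are convex, and it contains $-\ln x_1-\ln x_2$. Hence $\varphi_1^2+2m_0\le\|h\|_x^2$, and $|\varrho|\le\|h\|_x$ on the support of $m$. So the coefficient of $t^l$ is $O(\|h\|_x^l)$ for $l=4,5$. □

Suppose that the problem is regular and has curved blocks. By Lemma 3, some $q_j$ is nonzero on $B$. For each such form, take the ratio of its largest and smallest positive eigenvalues on $B$. Let $\kappa$ be the least of these ratios. If the curved blocks are three-dimensional, the forms have rank at most one, and $\kappa=1$.

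**Theorem 3** *There is a constant $\nu_*=\nu_*(\theta,\Theta)$ with the following property. Let problem (2.1) be regular and have a curved block. Assume (5.1) and $\nu\ge\kappa\nu_*$. Then there is a nonempty open set of starting points for which every iteration of exact line search decreases $\phi$ by an amount in $[1.9,\,2.1]$, and*

$$
0.45\,\bar\nu\le N^-\le N^+\le0.55\,\bar\nu.\tag{5.2}
$$

In the proof, one curved block stays very close to its boundary, while the other variables stay near their centers. The first block is described by one number $a>0$. On its own, it would lead the line search to minimize

$$
-2at-\ln(1+t-at^2),
$$

with the update $a^+=a(1+t-at^2)$. A direct computation gives $a^++\frac12=\sqrt{a+\frac12}$. Thus $a\to\frac12$ and $t\to2$.

For the other variables, a Newton step of length $2$ is exactly on the border of stability. The next lemma deals with this difficulty. It uses the standard change of variables from the theory of period doubling [6].

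Let $\psi$ be a $C^5$-function on the ball $|u|\le\frac12$ of a Euclidean space. Assume that $\nabla\psi(0)=0$, $\nabla^2\psi(0)=I$ and $D^4\psi(0)[h]^4\ge0$, and that its derivatives of orders $3,4,5$ are bounded by $\Theta'$. Fix $\chi\in(0,1]$ and a vector $\ell$ with $|\ell|^2\le1-\chi$. For small $u$ and $a$ near $\frac12$, put

$$
n(u)=-[\nabla^2\psi(u)]^{-1}\nabla\psi(u),
$$

$$
\Psi(t)=-2at-\ln(1+t-at^2)+\psi(u+t\,n(u))-\tfrac12\langle\ell,u+t\,n(u)\rangle^2.\tag{5.3}
$$

Let $\bar t$ minimize $\Psi$ on $[0,\frac52]$, and define

$$
\mathcal T(a,u)=\left(a(1+\bar t-a\bar t^2),\ u+\bar t\,n(u)\right).
$$

Denote by $\psi_3$ and $\psi_4$ the second and third derivatives of $\nabla\psi$ at zero. Finally, put

$$
\tilde u=u-\tfrac12\psi_3[u,u],\qquad P=|\tilde u|^2-\langle\ell,\tilde u\rangle^2,\qquad \tilde a=a-\tfrac12-\tfrac12P,
$$

$$
\Omega_\rho=\left\{(a,u):\ |u|\le2\rho,\ |\tilde u|\le\rho,\ |\tilde a|\le\tfrac1{10}\chi\rho^2\right\}.
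$$

**Lemma 6** *Let $\rho$ be small enough and $(a,u)\in\Omega_\rho$. Then $\Psi''\ge\frac12$ on $[0,\frac52]$, $\bar t=2+O(\rho^2)$, and the ball of radius $\rho^5$ around $\mathcal T(a,u)$ lies in $\Omega_\rho$. The threshold for $\rho$ and the constants depend only on $\Theta'$ and $\chi$.*

**Proof:**
The last two terms of (5.3) have first derivative $(t-1)P+O(\rho^3)$ and second derivative $O(\rho^2)$. The logarithmic term has second derivative at least $\frac23-O(\rho^2)$. This proves the bound on $\Psi''$.

Since $\Psi'(2)=O(\rho^2)$, we have $\bar t=2+\vartheta$ with $\vartheta=O(\rho^2)$. Expanding the equation $\Psi'(\bar t)=0$, we obtain

$$
2\vartheta+6\left(a-\tfrac12\right)+P=O(\rho^3).
$$

Consequently,

$$
\vartheta=-2P-3\tilde a+O(\rho^3),\qquad a^+=\tfrac12+\tfrac12P+\tfrac12\tilde a+O(\rho^3).\tag{5.4}
$$

Taylor's formula gives

$$
u+n(u)=\tfrac12\psi_3[u,u]+\tfrac13\psi_4[u,u,u]-\tfrac12\psi_3[u,\psi_3[u,u]]+O(\rho^4).
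$$

Therefore

$$
\begin{aligned}
u^+&=-(1+\vartheta)u+\psi_3[u,u]+\tfrac23\psi_4[u,u,u]-\psi_3[u,\psi_3[u,u]]+O(\rho^4),\\
\tfrac12\psi_3[u^+,u^+]&=\tfrac12\psi_3[u,u]-\psi_3[u,\psi_3[u,u]]+O(\rho^4).
\end{aligned}
$$

Subtracting, we get

$$
\tilde u^+=-(1+\vartheta)\tilde u+\tfrac23\psi_4[\tilde u,\tilde u,\tilde u]+O(\rho^4).
$$

In particular, $P^+=P+O(\rho^4)$. So (5.4) yields $|\tilde a^+|\le\frac1{20}\chi\rho^2+O(\rho^3)$. Since $P\ge\chi|\tilde u|^2$, we also have

$$
\begin{aligned}
|\tilde u^+|^2&=(1+2\vartheta)|\tilde u|^2-\tfrac43D^4\psi(0)[\tilde u]^4+O(\rho^5)\\
&\le|\tilde u|^2\left(1-4\chi|\tilde u|^2+\tfrac35\chi\rho^2\right)+O(\rho^5)\ \le\ \rho^2-3\chi\rho^4.
\end{aligned}
$$

In the last step we used that the main term increases with $|\tilde u|\le\rho$. Finally, $|u^+|\le\rho+O(\rho^2)$. Thus all three inequalities defining $\Omega_\rho$ survive a perturbation of size $\rho^5$. □

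**Proof of Theorem 3:**
Here the constants in $O(\cdot)$ depend only on $\theta$ and $\Theta$. Put $\omega=\sqrt{\kappa/\nu}$. We first choose a small $\rho$, and then take $\nu_*$ so large that $\omega$ is as small as needed in terms of $\rho$. Steps 1–3 concern the local model.

**1. Coordinates.** Let block $1$ attain the value $\kappa$. Write $q_1(h)=\langle Sh,h\rangle$ on $B$, so that $0\preceq S\preceq I$. Decompose $\beta=\beta_a+\beta_u$, with $\beta_u\in\ker S$ and $\beta_a\perp\ker S$. The operator $S^{-1}$ acts on $(\ker S)^\perp$. A prime means that block $1$ is omitted.

Let $z^c$ minimize $\langle\hat g',z'\rangle+F_0'(z')$. Its curved components equal $1$, and $\langle\hat g',z^c\rangle=\nu_0-1$. For a point with $\tau=1$, define

$$
a=z_1\langle S^{-1}\beta_a,\beta_a\rangle,\qquad u=\left(z'+q'(\beta_u)-z^c,\ \beta_u,\ \frac r{\sqrt\nu}\right),
$$

$$
\psi(u)=\langle\hat g',z'\rangle+|\beta_u|^2+F_0'(z')+\frac{|r|^2}{2\nu}.
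$$

The sum of the first two terms of $\psi$ is affine in $u$. We write it as

$$
\langle\hat g',z'\rangle+|\beta_u|^2=\nu_0-1+\sqrt\nu\,\langle\ell,u\rangle.
$$

The third term consists of the barriers of the zero blocks and of negative logarithms of concave quadratic functions of $u$. The minimum of $\psi$ is at $u=0$. We measure $u$ in the Euclidean norm defined by $\nabla^2\psi(0)$.

By (5.1), Lemma 5 and (1.3), $\psi$ satisfies the assumptions of Lemma 6, with $\Theta'$ depending only on $\Theta$. Moreover, $|\ell|^2=(\nu_0-1)/\nu$. By (3.1), we can take $\chi=1/(1+\theta)$.

Let $\mathcal K$ be the set of model points with

$$
\tau=1,\qquad |\beta|^2=\bar\nu,\qquad (a,u)\in\Omega_\rho.
$$

It is a compact subset of $\mathcal D$. Fix $w\in\mathcal K$.

**2. The search line.** We parametrize this line in the slice $\tau=1$ by

$$
w(t)=w+t\,(w-v/v_\tau),\qquad 0\le t\le\tfrac52.\tag{5.5}
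$$

By (3.5), $v_\tau=\gamma$, and

$$
\begin{aligned}
\beta(t)&=\beta+t\,d,\qquad d=-\mathcal A^{-1}\beta,\\
z(t)&=z+t\left(z-[\nabla^2F_0(z)]^{-1}\hat g\right)-t^2q(d),\\
r(t)&=r+t\,(1-2/\gamma)\,r.
\end{aligned}\tag{5.6}
$$

Put $W=(z_1S^{-1})^{1/2}$. Then $|W\beta_a|^2=a$ and $|\beta_a|^2\ge\bar\nu-1$. Hence

$$
z_1\le\|W\|^2\le\frac{\kappa a}{|\beta_a|^2}=O(\omega^2).
$$

We have $\mathcal A=S/z_1+\mathcal A'$, where $0\preceq\mathcal A'\preceq2I$. The compression $\mathcal A'_{uu}$ of $\mathcal A'$ to $\ker S$ is at least $\frac12I$. Eliminating $d_u$ from $\mathcal Ad=-\beta$, we obtain

$$
(W^{-2}+\tilde{\mathcal A})\,d_a=-\beta_a+O(1),\qquad 0\preceq\tilde{\mathcal A}\preceq2I.
$$

Thus $W^{-1}d_a=-W\beta_a+O(\omega)$. It follows that

$$
|d_a|=O(\omega),\quad \frac{q_1(d)}{z_1}=a+O(\omega),\quad \langle\beta_a,d_a\rangle=-a+O(\omega),\quad d_u=-(\mathcal A'_{uu})^{-1}\beta_u+O(\omega).\tag{5.7}
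$$

Further, $\|\hat g+\nabla F_0(z)\|_z^*=O(1)$, so $\|\hat g\|_z^*=\sqrt{\nu_0}+O(1)$. By (3.4) and (5.7), $J=\nu+O(\sqrt\nu)$. Also, $Z=\nu+O(\sqrt\nu)$ and $|r|^2=O(\nu)$. Hence $\gamma=1+O(\omega)$. In particular, the points (5.5) correspond to steps $\alpha=\frac t{\gamma(1+t)}<1$.

In terms of the differentials of $(z',\beta_u,r)$, the Newton direction $n(u)$ is

$$
\left(z'-[\nabla^2F_0'(z')]^{-1}\hat g',\ -(\mathcal A'_{uu})^{-1}\beta_u,\ -r\right).
$$

By the Cauchy–Schwarz inequality, $\sum_j|q_j(h)-q_j(\bar h)|\le|h-\bar h|\,|h+\bar h|$ on $B$. Therefore (5.6) and (5.7) give

$$
\begin{aligned}
u(t)&=u+t\,n(u)+O(\omega), & z_1(t)/z_1&=1+t-at^2+O(\omega),\\
|\beta_a(t)|^2&=|\beta_a|^2-2at+O(\omega), & a(t)&=a(1+t-at^2)+O(\omega).
\end{aligned}\tag{5.8}
$$

**3. The potential.** Along the line,

$$
Z=z_1+|\beta_a|^2+\langle\hat g',z'\rangle+|\beta_u|^2=\nu+\sqrt\nu\,\langle\ell,u\rangle+O(1),
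$$

and

$$
\frac\nu2\ln(Z^2+|r|^2)=\text{const}+Z-\frac{(Z-\nu)^2}{2\nu}+\frac{|r|^2}{2\nu}+O(\nu^{-1/2}).
$$

Adding $F_0(z)=-\ln z_1+F_0'(z')$ and using (5.8), we get

$$
\phi(w(t))=\text{const}+\Psi(t)+O(\omega),\qquad 0\le t\le\tfrac52.\tag{5.9}
$$

**4. The original problem.** The segments (5.5), with $w\in\mathcal K$, fill a compact subset of $\mathcal D$. By Lemma 4, there is $\delta_0>0$, depending on the problem, such that (5.8) and (5.9) also hold for the true search line at $D_\delta w$, for all $\delta\le\delta_0$ and $w\in\mathcal K$. Here that line is pulled back by $D_\delta^{-1}$.

The function $\Psi$ is strongly convex, its minimizer is close to $2$, and $\phi$ is quasi-convex. Hence exact line search selects $t=\bar t+O(\sqrt\omega)$. By (5.8) and (5.9), the potential decreases by $2+O(\rho^2+\sqrt\omega)$, and

$$
\mu:=\frac{|\beta(t)|^2}{\bar\nu}=1-\frac{2+O(\rho^2+\sqrt\omega)}{\bar\nu}.\tag{5.10}
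$$

Up to a positive factor, the next iterate is $D_{\delta\sqrt\mu}\,w^+$, where $w^+=D_{\sqrt\mu}^{-1}w(t)$. This last dilation changes $a$ by $O(1/\nu)$ and $u$ by $O(\nu^{-1/2})$. Thus

$$
(a^+,u^+)=\mathcal T(a,u)+O(\sqrt\omega).
$$

By Lemma 6, $w^+\in\mathcal K$. Since $\mu<1$, the argument repeats indefinitely.

On $\mathcal K$ we have $\frac\nu2\le\epsilon(D_\delta w)/\delta^2\le2\nu$. So (5.10) proves (5.2). Finally, the positive multiples of the points $D_\delta w$, with $w\in\mathcal K$ and $0<\delta\le\delta_0$, form a set with nonempty interior. Indeed, the points with $a=\frac12$, $u=0$ and $\delta<\delta_0$ are interior to it. □

## 6 Quadratic damping

A straight step brings a curved block closer to its boundary by an amount quadratic in the step length. The centering effect of the direction is linear in this length. In Section 5, the line search balances the two effects, and the block never leaves the boundary. This suggests keeping the quadratic effect small:

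$$
\boxed{
\begin{array}{l}
\text{1. Choose any } w_0\in\operatorname{int}\mathcal C.\\[1mm]
\text{2. For } k\ge0, \text{ compute } v_k=v(w_k) \text{ from (2.4), and set}\\[2mm]
\qquad\alpha_k=\dfrac1{20\,\theta\,(1+\|v_k\|_\infty^2)},\qquad w_{k+1}=w_k-\alpha_kv_k.
\end{array}}\tag{6.1}
$$

The analysis uses the fact that the restriction of $\nabla F$ to $\ker M$ is constant along the flow $\dot w=-v$. For linear programming, first integrals of this kind were studied in [4]. We do not assume (5.1) in this section.

Put $\eta=\frac1{19\theta}$. Since $\alpha\|v\|_\infty\le\frac1{40}$, the iterates stay in $\operatorname{int}\mathcal C$. By (1.3), the error of linearizing the gradient has dual norm at most $\eta\alpha$ in each block. Hence (1.2) gives

$$
\left|\langle\nabla F(w)-\nabla F(w^+)-\alpha Hv,\,h\rangle\right|\le\eta\alpha\,\langle-\nabla F(w),h\rangle,\qquad h\in\mathcal C.\tag{6.2}
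$$

**Theorem 4** *For problem (2.1) with arbitrary normal barriers, and any optimal $w^*=(x^*,s^*,1)$, method (6.1) satisfies*

$$
\epsilon_k\le\langle-\nabla F(w_0),w^*\rangle\,|Mw_0|\,\exp\left\{-0.89\sum_{i<k}\alpha_i\right\},\qquad \alpha_i\ge\frac1{20\,\theta\,(1+\nu)}.\tag{6.3}
$$

**Proof:**
For $h\in\mathcal C$, put $X_h=\langle-\nabla F(w),h\rangle\,|Mw|$. By (6.2), (2.4) and Lemma 1,

$$
X_h^+\le e^{-\alpha(1-\alpha)}\left[(1+\eta\alpha)X_h+2\nu\alpha|Mh|\right]\le e^{-0.89\alpha}X_h+2\nu\alpha|Mh|.\tag{6.4}
$$

Take $h=w^*$. Then $Mh=0$. Every block contributes a nonnegative term to $X_{w^*}$, and the last block contributes $\epsilon(w)$. The bound on $\alpha_i$ follows from $\|v\|_w^2\le\nu$. □

For bounded $\theta$, this is the usual $O(\nu\ln\frac1\epsilon)$ estimate. On regular problems, the factor $\nu$ eventually disappears.

**Theorem 5** *Let problem (2.1) be regular. For every starting point, method (6.1) satisfies*

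$$
\limsup_{k\to\infty}\|v_k\|_\infty\le4\theta,\qquad N^+\le400\,\theta^3.
$$

**Proof:**
The second inequality follows from the first one and (6.3). We prove the first by passing to the local model.

**1. Compactness.** Scale an iterate so that $\tau=1$. By Theorem 4, $\epsilon\to0$ and $w\to w^*$. Clearly $|r|\le\epsilon$. The terms of $Z=\sum_j\langle g_j,w_j\rangle\le\epsilon$ are nonnegative, so $Y=O(\epsilon)$. In curved blocks,

$$
0<f_j(w_j)=Y_j-q_j(\beta)+o(|\beta|^2+\epsilon).
$$

Summing these inequalities, we get $|\beta|^2=O(\epsilon)$.

Fix $h\in\operatorname{int}\mathcal C$. By (6.4), $X_h$ is bounded. Thus $\|h\|_w=O(1/\epsilon)$, and $w-c_1\epsilon h\in\mathcal C$ for a constant $c_1>0$. Therefore each block is at distance at least a constant multiple of $\epsilon$ from its boundary. We conclude that the limit points of

$$
D_{\sqrt{\epsilon_k}}^{-1}(w_k/\tau_k)
$$

form a compact subset of $\mathcal D$.

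Take a subsequence along which $\|v_k\|_\infty$ tends to its upper limit. The ratios of successive values of $\tau_k$, and of $\epsilon_k$, are bounded above and away from zero. By a diagonal argument, we may assume that $D_{\sqrt{\epsilon_k}}^{-1}(w_{k+i}/\tau_k)$ converges for every integer $i$.

By Lemma 4, the limits form a two-sided trajectory of (6.1) in the model. Lemma 1 holds on it. So does (6.2), first for $h\in\mathcal D$ and then for $h$ in the closure of $\mathcal D$. It suffices to prove that $\|v\|_\infty\le4\theta$ on this trajectory.

Every continuous function on $\mathcal D$ that is invariant under scalings and dilations is bounded on the trajectory. We repeatedly use the following observation: *if such a function is nonnegative and contracts by a fixed factor at each step, it is identically zero on the trajectory.* Recall that the steps $\alpha$ are bounded away from zero.

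**2. The component $r$.** Put $\vartheta=\gamma J/Z=2\sigma J/(1+\sigma J)$. By compactness, $\vartheta$ stays below a constant smaller than $2$. By (3.5),

$$
Z^+=(1-\alpha\vartheta)Z,\qquad r^+=(1-2\alpha)r.
$$

Hence $|r|/Z$ contracts, and $r\equiv0$. Now (2.6) gives $\vartheta\ge1$, and (2.4) gives $\gamma Z=\nu(2-\vartheta)\le\nu$.

**3. Centrality of $z$.** Let $\underline\Lambda$ and $\Lambda$ be the best constants in

$$
\underline\Lambda\,\hat g\preceq-\nabla F_0(z)\preceq\Lambda\,\hat g,
$$

where the order is defined by $C_0^*$. Apply (6.2) to $h=(0,Y,0,0)$ with $Y\in C_0$. We get

$$
\Lambda^+\le(1+\eta\alpha)\Lambda+\alpha\gamma,\qquad \underline\Lambda^+\ge(1-\eta\alpha)\underline\Lambda+\alpha\gamma,\qquad \mathcal A^+\preceq(1+\eta\alpha)\mathcal A+\alpha\gamma I.\tag{6.5}
$$

Therefore $\Lambda^+Z^+\le(1-\frac\alpha2)\Lambda Z+\alpha\nu$. The positive part of $\Lambda Z-2\nu$ contracts, so $\Lambda Z\le2\nu$.

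By (1.2),

$$
\|\hat g_j\|_{z_j}^*\le\langle\hat g_j,z_j\rangle\le\theta/\underline\Lambda.\tag{6.6}
$$

Also, $\underline\Lambda I\preceq\mathcal A\preceq\Lambda I$. If there are curved blocks, then $\theta\ge2$, and (3.4) and (3.1) give

$$
J\le\frac{\theta Z}{\underline\Lambda}+\frac{Z^2}{\bar\nu}\le\frac{(3\theta+2)Z}{\underline\Lambda}\le\frac{4\theta Z}{\underline\Lambda}.
$$

Otherwise, $J\le\theta Z/\underline\Lambda$. Since $\gamma\ge Z/J$, in both cases

$$
\zeta:=\gamma/\underline\Lambda\ge\frac1{4\theta}\ge4\eta.
$$

For the ratio $R=\Lambda/\underline\Lambda$, inequalities (6.5) yield

$$
R^+-2\le\frac{(1+\eta\alpha)(R-2)+\alpha(4\eta-\zeta)}{1+\alpha(\zeta-\eta)}.
$$

So the positive part of $R-2$ is multiplied by at most $\frac{1+\eta\alpha}{1+3\eta\alpha}$. Hence $R\le2$.

**4. The tangential component.** By (3.5), $\tau^+\le\tau$ and

$$
\xi^+=(I-\alpha'\gamma\mathcal A^{-1})\xi,\qquad \alpha'=\alpha\tau/\tau^+\in[\alpha,2\alpha].
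$$

Every eigenvalue $\varrho$ of $\gamma\mathcal A^{-1}$ is at least $\gamma/\Lambda\ge2\eta$. It is at most the largest $\gamma z_j$ over the curved blocks, which does not exceed $\|v\|_\infty$ by (3.2) and (3.5). Thus $\alpha'\varrho\le1$.

The quantity $\Gamma=\tau\langle\mathcal A\xi,\xi\rangle$ is invariant under scalings and dilations. By (6.5),

$$
\Gamma^+\le\Gamma\cdot\max_\varrho\,(1+\eta\alpha+\alpha\varrho)(1-\alpha\varrho)^2\le e^{-\eta\alpha}\,\Gamma.
$$

Hence $\xi\equiv0$.

**5. Conclusion.** Now only the $z$-components of $v$ are nonzero. We have $Z^2\le\nu_0J$ and $\nu_0=\langle-\nabla F_0(z),z\rangle\le\Lambda Z$. Therefore

$$
\gamma\le\frac{2Z}J\le\frac{2\nu_0}Z\le2\Lambda\le4\underline\Lambda.
$$

By (6.6), each block of $v$ has norm at most $4\theta$. □

## 7 Discussion

For products of basic cones, we have $\theta\le4$ and $\bar\nu>\nu/2$, and $\kappa=1$ whenever there are curved blocks. By Lemma 5, $\Theta$ is an absolute constant. Theorems 1, 3 and 5, together with (2.8), give the following statement.

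**Corollary 1** *There is an absolute constant $\nu_*$ such that every regular problem over a product of basic cones, with the barriers (1.1) and $\nu\ge\nu_*$, has the following costs.*

| Solution | Exact line search | Method (6.1) |
|---|---|---|
| No curved block | at most $96$, for every starting point | $O(1)$, for every starting point |
| At least one curved block | between $\nu/5$ and $3.3\,\nu$, on an open set of starting points | $O(1)$, for every starting point |

The two regimes of exact line search agree with the behavior reported in Section 6 of [10]. On linear programs, the asymptotic cost is bounded independently of the dimension. On problems with a curved solution, there is a stable regime in which each iteration gains only a constant amount of potential.

These results have three limitations.

- The costs are asymptotic. The accuracy at which they become visible depends on the instance.
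- Theorem 3 provides an open set of slow starting points. We do not prove that most starting points, or those used in [10], lead to it.
- Regularity excludes solutions with a nonzero block on the flat face of the exponential cone, or on the rays $x_1x_2=0$ of the power cone. It also excludes semidefinite blocks of order at least three whose solution is nonzero and singular.

We have not computed $\nu_*$, optimized the constants in (6.1), or performed numerical experiments.
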